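\documentclass[english,A4]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Elementary Achievability Proof for Robust Gaussian Source-Channel Coding at Near-Zero Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the achievability theorem of Baniasadi and Tuncel on sending an i.i.d.\ Gaussian source over a Gaussian channel whose noise level is known only to the receiver, in the limit of vanishing bandwidth. Some samples are sent uncoded, and the remaining power is spent on pointing to a single large sample. The analysis is a first-moment calculation that compares the volumes of two balls with a Gaussian tail probability. No source or channel coding theorem is invoked. The same argument establishes the $K$-layer formula that those authors stated without proof.
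\end{abstract}

\section{Introduction}

Suppose that an i.i.d.\ unit-variance Gaussian source is sent over an additive white Gaussian noise channel with input power $P$, at $\kappa$ channel uses per source symbol. If the noise variance $N$ is known in advance, the least mean squared error is $(1+PQ)^{-\kappa}$, where $Q=1/N$ is the channel {\em quality}. For small $\kappa$, this is about $1-\kappa\ln(1+PQ)$.

Baniasadi and Tuncel~\cite{BT} asked what is possible when one encoder must serve every $Q>0$. They measure performance by the {\em fidelity}, the rate at which the distortion falls below $1$ as $\kappa$ leaves $0$. Their main result \cite[Theorem~1]{BT} is that, for any split $P=P_a+P_1$ into nonnegative parts and any threshold $Q_1>0$, one can attain the fidelity
\begin{equation}
\label{eq:F}
F(Q)=\frac{P_aQ}{1+PQ}+\ln(1+P_1Q_1)\,\mathbf{1}\{Q\geq Q_1\}
\end{equation}
at all $Q$ simultaneously. Their proof rests on the dirty-paper and Wyner-Ziv coding theorems.

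We prove this theorem in full from first principles. The idea is that source samples are plentiful when $\kappa\to0$. Over $m$ channel uses, we send $m$ samples uncoded, which accounts for the first term of (\ref{eq:F}). Every other sample is assigned a random point, its {\em address}. The encoder looks for a sample that exceeds a threshold $\tau$ and whose address it can reach with the spare power $P_1$, and it steers the signal to that address. A receiver that recognizes the address estimates this one sample by $\tau$, and so reduces the total squared error by $\tau^2$. The encoder reaches a ball of radius $R$, and a receiver of quality $Q_1$ resolves a ball of radius $r$, with $R^2/r^2\approx1+P_1Q_1$. Hence we can afford $e^{\tau^2/2}\approx(R/r)^m$, and $\tau^2/m$ is the second term of (\ref{eq:F}).

Section~II recalls the definitions, and Section~III compares the argument with earlier ones. Section~IV reduces the problem to a statement about individual codes. Section~V gives the scheme, proves the theorem, and extends it to $K$ layers.

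\section{Preliminaries and Notation}

An $(m,n)$ {\em code} consists of an encoder $f:\mathbb{R}^n\to\mathbb{R}^m$ and, for each $N>0$, a decoder $g_N:\mathbb{R}^m\to\mathbb{R}^n$. The source is $X\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$, the channel input is $U=f(X)$, and the output is $V=U+W$, where $W\sim\mathcal{N}(\mathbf{0},N\mathbf{I}_m)$ is independent of $X$. The following two notions are those of~\cite{BT}.

\begin{defn}
A distortion-noise profile ${\cal D}_\kappa$ and a power $P$ form an {\em achievable} pair if, for each $\epsilon>0$, some code has $m/n\leq\kappa+\epsilon$, $\E\|U\|^2\leq m(P+\epsilon)$, and
\[
\tfrac1n\E\|X-g_N(V)\|^2\leq{\cal D}_\kappa(N)+\epsilon\quad\mbox{for all }N>0.
\]
\end{defn}

\begin{defn}
A fidelity-quality profile ${\cal F}$ and a power $P$ form an {\em achievable} pair if there are achievable pairs $({\cal D}_\kappa,P)$, $\kappa\geq0$, with
\[
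{\cal F}(Q)=-\left.\frac{d\,{\cal D}_\kappa(1/Q)}{d\kappa}\right|_{\kappa=0}\quad\mbox{for all }Q>0.
\]
\end{defn}

We call the reduction in squared error per channel use,
\[
G(Q)=\tfrac1m\E\left\{\|X\|^2-\|X-g_{1/Q}(V)\|^2\right\},
\]
the {\em gain} of a code.

\section{Related Work}

In \cite{BT}, a linear projection of the source is sent uncoded. The whole source is also Wyner-Ziv coded~\cite{WZ}, and the resulting message is carried by Costa's dirty-paper code~\cite{Costa}. Formula (\ref{eq:F}) then comes from a determinant inequality for the rate, two matrix estimators, and a limit in the quantization error.

In \cite{PPR}, Prabhakaran, Puri, and Ramchandran send one source component uncoded and dirty-paper code a description of another against it. We keep this division of the source. It also gives the simplest route to (\ref{eq:F}) that we know from earlier results: send $m$ samples uncoded, quantize the other $n-m$, and differentiate the distortion in $\kappa$. That route is brief because it quotes the rate-distortion theorem and Costa's theorem, which carry the difficulty. It needs, in addition, that the dirty-paper signal be nearly uncorrelated with the interference.

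In \cite{LA}, Li and Anantharam derive short proofs of such coding theorems from their Poisson matching lemma. A complete proof of (\ref{eq:F}) along these lines comprises that lemma, its application to the source and to the channel, an evaluation of Gaussian information densities, and a passage from error probabilities to mean squared error.

Several of our ingredients have direct precedents. In \cite{NW}, No and Weissman show that the position of the largest sample is an optimal description of a Gaussian source at zero rate. The scaling factor $\alpha$ below is Costa's, and its use with a modulo operation and a uniform dither is due to Erez, Shamai, and Zamir~\cite{ESZ}. Choosing a position that suits the known interference recalls the opportunistic signaling of Liu and Viswanath~\cite{LV}. A single codebook without bins serves for both source and channel coding in \cite{WNC} and \cite{MLK}.

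What we add is the assignment of one codeword to each source {\em sample}, with a separate test for each sample at the receiver. There is then no quantizer and no message, and decoding need not be unique. The squared error is a sum over samples, so linearity of expectation (Lemma~\ref{lm:main}) takes the place of both coding theorems.

\section{A Sufficient Condition for Achievability}

We first dispose of $\kappa$. It is enough to find codes with the right gain, however long their source blocks are.

\begin{lmm}
\label{lm:pad}
Suppose that for each $\delta>0$ some code has $\E\|U\|^2\leq mP$ and $G(Q)\geq{\cal F}(Q)-\delta$ for all $Q>0$. Then $({\cal F},P)$ is achievable.
\end{lmm}
\begin{IEEEproof}
Take an $(m_j,n_j)$ code for each $\delta=1/j$. For $0<\kappa\leq\min\{1,m_1/n_1\}$, let $j$ be the largest integer with $j\leq1/\kappa$ and $m_j/n_j\geq\kappa$. Lengthen the source block of this code to $n=\lceil m_j/\kappa\rceil\geq n_j$, estimating the added samples by $0$. Since $m_j/n\leq\kappa$, this achieves
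\[
{\cal D}_\kappa(1/Q)=1-\frac{m_j}{n}\Big({\cal F}(Q)-\frac1j\Big).
\]
For every other $\kappa$, including $0$, sending nothing achieves ${\cal D}_\kappa\equiv1$. As $\kappa\to0$, we have $j\to\infty$ and $m_j/(n\kappa)\to1$, so $(1-{\cal D}_\kappa(1/Q))/\kappa\to{\cal F}(Q)$.
\end{IEEEproof}

\section{Analysis of the Hybrid Scheme}

\subsection{The Scheme with One Digital Layer}

Let $P_a\geq0$ and $P_1,Q_1>0$. Put $N_1=1/Q_1$, $L=\ln(1+P_1/N_1)$, and $\alpha=P_1/(P_1+N_1)$, so that
\begin{equation}
\label{eq:alpha}
(1-\alpha)^2P_1+\alpha^2N_1=P_1e^{-L}.
\end{equation}
Fix $0<\delta<L/2$. All limits below are as $m\to\infty$. Define radii $R>r>0$ and a threshold $\tau>0$ by
\[
R^2=mP_1e^{-\delta},\quad r^2=mP_1e^{-L},\quad\tau^2=m(L-2\delta).
\]
For $x\in\mathbb{R}^m$, let $[x]$ be its coordinatewise reduction modulo $2R$ into the cube $[-R,R)^m$. Note that $\|[x]\|\leq\|x\|$. Let $v$ be the fraction of the cube occupied by its inscribed ball, and set
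\[
q=\Pr\{\mathcal{N}(0,1)>\tau\},\qquad M=\lceil m/(qv)\rceil .
\]
Take $n=m+M$ and write $X=(S,Z)$ with $S\in\mathbb{R}^m$ and $Z\in\mathbb{R}^M$. Draw addresses $T_1,\ldots,T_M$ uniformly from the cube, independently of each other, the source, and the noise. They will be fixed later.

{\em Encoding.} Let $U_a=\sqrt{P_a}\,S$ and form the {\em offsets} $Y_k=[T_k-\alpha U_a]$. Let $J$ be the first index $k$ for which
\[
Z_k>\tau\quad\mbox{and}\quad\|Y_k\|<R,
\]
and put $U_1=Y_J$. If there is no such index, put $J=0$ and $U_1=\mathbf{0}$. Transmit $U=U_a+U_1$.

{\em Decoding $Z$ at noise level $N_1$.} Call $k\in\{1,\ldots,M\}$ {\em marked} if $\|[T_k-\alpha V]\|<r$. Set $\hat Z_k=\tau$ if $k$ is marked, and $\hat Z_k=0$ otherwise.

A marked index reduces the squared error by $Z_k^2-(Z_k-\tau)^2$, which exceeds $\tau^2$ when $k=J$. Say that a {\em miss} occurs if $J=0$ or $J$ is not marked. Then
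\begin{equation}
\label{eq:Z}
\|Z\|^2-\|Z-\hat Z\|^2\geq\tau^2-\Lambda,
\end{equation}
where the loss $\Lambda\geq0$ is given by
\[
\Lambda=\tau^2\,\mathbf{1}\{\mbox{miss}\}+\sum_{k\neq J,\ k\text{ marked}}(Z_k-\tau)^2 .
\]

\subsection{The Achieved Fidelity}

\begin{lmm}
\label{lm:main}
With random addresses and noise level $N_1$,
\[
\E\left\{\Lambda+|\ip{S}{U_1}|\right\}=o(m).
\]
\end{lmm}
\begin{IEEEproof}
A shift modulo $2R$ preserves the uniform distribution on the cube. Hence the offsets are i.i.d.\ uniform and independent of $(S,Z,W)$. As $U_1$ is a function of the offsets and $Z$, it is independent of $(S,W)$. Since $\|U_1\|^2\leq mP_1$, we obtain
\begin{equation}
\label{eq:cross}
\E\ip{S}{U_1}^2\leq mP_1,\qquad\E\ip{W}{U_1}^2\leq mP_1N_1 .
\end{equation}
In particular, $\E|\ip{S}{U_1}|=o(m)$. To bound the two parts of $\Lambda$, we use the identity
\begin{equation}
\label{eq:test}
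[T_k-\alpha V]=[Y_k-\alpha(U_1+W)].
\end{equation}

{\em Misses.} We have $\Pr\{J=0\}=(1-qv)^M\leq e^{-m}$. If $J\neq0$, then $Y_J=U_1$, and (\ref{eq:test}) gives
\begin{align*}
\|[T_J-\alpha V]\|^2&\leq\|(1-\alpha)U_1-\alpha W\|^2\\
&\leq(1-\alpha)^2R^2+\alpha^2\|W\|^2+|\ip{W}{U_1}| .
\end{align*}
By (\ref{eq:cross}) and the law of large numbers, the last line divided by $m$ tends in probability to $(1-\alpha)^2P_1e^{-\delta}+\alpha^2N_1$. By (\ref{eq:alpha}), this is strictly less than the constant $r^2/m$. Thus $\Pr\{\mbox{miss}\}\to0$, and the first part of $\Lambda$ has mean $o(m)$.

{\em False marks.} Let $U_1^{(k)}$ be the vector the encoder would choose if it skipped index $k$. When $k\neq J$, we have $U_1=U_1^{(k)}$, so $k$ is marked only if
\[
\big\|[Y_k-\alpha(U_1^{(k)}+W)]\big\|<r .
\]
The offset $Y_k$ is uniform and independent of $(Z_k,U_1^{(k)},W)$. Given that triple, this event therefore has probability $v(r/R)^m$. As $\E(Z_k-\tau)^2=1+\tau^2$, the second part of $\Lambda$ has mean at most
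\[
(1+\tau^2)Mv\Big(\frac rR\Big)^m\leq\frac{2m(1+\tau^2)}{q}\,e^{-m(L-\delta)/2}.
\]
Integrating the Gaussian density over $[\tau,\tau+1]$ gives
\[
q\geq\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}}=e^{-m(L-2\delta)/2-O(\sqrt m)}.
\]
So this mean is at most $e^{-m\delta/2+O(\sqrt m)}$, which tends to $0$.
\end{IEEEproof}

\begin{thm}[Baniasadi and Tuncel~\cite{BT}]
\label{th:one}
Let $P=P_a+P_1$ with $P_a,P_1\geq0$, let $Q_1>0$, and let $F$ be given by (\ref{eq:F}). If ${\cal F}(Q)\leq F(Q)$ for all $Q>0$, then $({\cal F},P)$ is achievable.
\end{thm}
\begin{IEEEproof}
We verify the condition of Lemma~\ref{lm:pad}. If $P_1=0$, the $(1,1)$ code with $U=\sqrt PX$ and $g_N(V)=\sqrt P\,V/(P+N)$ has gain $F$. Assume then that $P_1>0$.

By Lemma~\ref{lm:main}, we can fix the addresses for each $m$ so that both $\E\Lambda$ and $\E|\ip{S}{U_1}|$ are $o(m)$. The encoder is now deterministic, and for large $m$,
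\[
\E\|U\|^2\leq mP_a+mP_1e^{-\delta}+o(m)\leq mP .
\]

At every noise level $N$, estimate $S$ by $\beta V$, where $\beta=\sqrt{P_a}/(P+N)$. This reduces the mean squared error by
\begin{equation}
\label{eq:S}
2\beta\,\E\ip{S}{U}-\beta^2\big(\E\|U\|^2+mN\big)\geq\frac{mP_a}{P+N}-o(m),
\end{equation}
because $\E\ip{S}{U}=m\sqrt{P_a}+o(m)$. The error term is uniform in $N$, since $\beta\leq1/\sqrt P$.

For $N>N_1$, estimate $Z$ by $\mathbf{0}$. For $N=N_1$, use $\hat Z$, which by (\ref{eq:Z}) saves a further $m(L-2\delta)-o(m)$. For $N<N_1$, the same saving results from adding independent Gaussian noise of variance $N_1-N$ before computing $\hat Z$. Averaging $\hat Z$ over this added noise makes the decoder deterministic and, by convexity, does not increase the error.

Adding the two savings, we find $G(Q)\geq F(Q)-3\delta$ for all $Q>0$ once $m$ is large. Since $\delta$ can be arbitrarily small, Lemma~\ref{lm:pad} applies.
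\end{IEEEproof}

The source block in this scheme is at least exponentially long in $m$. This costs nothing in Theorem~\ref{th:one}, which concerns only the slope at $\kappa=0$. Unlike the schemes of \cite{BT} and \cite{PPR}, however, ours is not meant for a fixed $\kappa>0$.

\subsection{Extension to $K$ Layers}

The following formula is stated without proof in \cite[Section~V-C]{BT}. It is obtained by pointing to one sample per layer.

\begin{thm}
Let $P=P_a+P_1+\cdots+P_K$ with $P_a\geq0$ and $P_i>0$, and let $0<Q_1<\cdots<Q_K$. Put $\tilde N_i=1/Q_i+\sum_{l>i}P_l$ and $L_i=\ln(1+P_i/\tilde N_i)$. Then $({\cal F},P)$ is achievable if
\[
{\cal F}(Q)\leq\frac{P_aQ}{1+PQ}+\sum_{i:\,Q_i\leq Q}L_i\quad\mbox{for all }Q>0 .
\]
\end{thm}
\begin{IEEEproof}
Fix $0<\delta<\min_iL_i/2$, and give each layer its own block of source samples and its own addresses. For $i=1,\ldots,K$ in turn, construct $U_i$ as in Section~V-A, with $(P_i,\tilde N_i)$ in place of $(P_1,N_1)$ and $U_a+U_1+\cdots+U_{i-1}$ in place of $U_a$. Transmit $U=U_a+\sum_iU_i$.

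Given the source, the noise, and the addresses of earlier layers, the offsets of layer $i$ are i.i.d.\ uniform. Hence $S$, $W$, and all the offsets and samples of all the layers are mutually independent. Each $U_i$ depends only on the offsets and samples of its own layer. Its law is a mixture of a mass at $\mathbf{0}$ and the uniform law on a centered ball, so $\E\ip{x}{U_i}^2\leq P_i\|x\|^2$ for each fixed $x$. At any fixed noise level, the inner product of $U_i$ with $S$, $W$, or another $U_l$ therefore has second moment $O(m)$.

Let $\Lambda_i$ be the loss of layer $i$ at noise level $1/Q_i$. For this layer, (\ref{eq:test}) holds with $\tilde W=W+\sum_{l>i}U_l$ in place of $W$. This vector is independent of the layer's offsets and samples. By the preceding paragraph, $\|\tilde W\|^2\leq m\tilde N_i+o(m)$ and $\ip{\tilde W}{U_i}=o(m)$ in probability. These are the only properties of $W$ needed to bound the loss in Lemma~\ref{lm:main}, so $\E\Lambda_i=o(m)$.

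Now fix all the addresses so that the sum of the quantities $\E\Lambda_i$, $\E|\ip{S}{U_i}|$, and $\E|\ip{U_i}{U_l}|$ for $l\neq i$ is $o(m)$. As in the proof of Theorem~\ref{th:one}, $\E\|U\|^2\leq mP$ for large $m$, the bound (\ref{eq:S}) holds, and layer $i$ saves $m(L_i-2\delta)-o(m)$ uniformly over $Q\geq Q_i$. Lemma~\ref{lm:pad} completes the proof.
\end{IEEEproof}

\end{document}
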